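# Two lower bounds for well-rounding convex bodies by simplices

Claude

*Autonomous unpublished manuscript*

## Abstract

Every convex body $K\subseteq\mathbb R^n$ contains a simplex whose blow up from its center by the factor $n+2$ contains $K$. We show that $n+2$ cannot be replaced by John's factor $n$ in any dimension $n\ge2$, even if the blow up may be translated. The excess over $n$ that we obtain is not explicit.

We then determine, up to logarithmic factors, the cost of the factor $n+3$ in the following setting: $K$ is a polytope given by a linear programming oracle, the simplex is to be spanned by vertices of $K$, and its blow up from the center is to contain all of $K$. Vertex exchanges achieve this with $O(n^3\log n)$ linear programs. We prove that every randomized algorithm needs $\Omega(n^3/\log^2n)$.

## 1. Introduction

A convex body is well-rounded by placing it between two homothetic copies of a simple body. Two questions arise for any such scheme: how small the ratio of the copies can be made, and how expensive it is to find them. Faigle, Gademann and Kern [4] use simplices for this purpose. They note that the best ratio is not known, and they remark that their method can be run deterministically at the price of $O(n^3L)$ linear programs, where $L$ is the input size. The present paper gives a lower bound for each question.

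We need some notation. All simplices are fulldimensional, $B_\rho$ is the ball of radius $\rho$ around the origin, and $\lambda*\Delta$ is the image of a simplex $\Delta$ under the dilation with factor $\lambda$ about its center of gravity. A simplex of maximal volume yields the following result (cf. also [8, 11]).

**Theorem 1.1** (Faigle et al. [4]). *Every convex body $K\subseteq\mathbb R^n$ contains a simplex $\Delta$ with $K\subseteq(n+2)*\Delta$.*

If the blow up may be translated, the least possible factor is the Banach–Mazur distance of $K$ from the simplex (see [9] for a survey). It equals $n$ for every centrally symmetric body (cf. [6]), and $n$ is also the optimal factor for ellipsoids. In the plane, the regular pentagon requires $1+\sqrt5/2>2$ [5]. Lu [11] gives another planar example for the variant in which the vertices must come from a prescribed set. For $n\ge3$, we know of no earlier example of a convex body that requires more than $n$. It turns out that such bodies lie next to every symmetric one.

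**Theorem 1.2.** *Let $n\ge2$. Arbitrarily close to any centrally symmetric convex body in $\mathbb R^n$, there is a convex body $K$ with the following property. For some $\delta>0$, all simplices $\Delta$, vectors $b$ and factors $\lambda>0$ with*
$$\Delta\subseteq K\subseteq b+\lambda\Delta$$
*satisfy $\lambda\ge n+\delta$.*

As to the second question, let $K$ be a polytope. An *LP call* submits a nonzero linear objective function and receives an optimal vertex of $K$. A method that assembles its simplex from the answers produces a *vertex simplex*, i.e., a simplex spanned by vertices of $K$. The exchange method of [4], started from a greedy simplex as in Awerbuch and Kleinberg [2], gives the following bound.

**Theorem 1.3** (cf. [2, 4]). *For $0<\tau\le n$, a vertex simplex $\Delta$ with $K\subseteq(n+2+\tau)*\Delta$ can be found deterministically with $O(n^3\tau^{-1}\log n)$ LP calls.*

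This count looks wasteful. It allows $n+1$ linear programs for each exchange, and it credits each exchange with a relative gain in volume of only $\tau/(n+1)$. Our second result shows that both can be forced at the same time, against any algorithm.

**Theorem 1.4.** *There are absolute constants $c,n_0>0$ such that the following holds for $n\ge n_0$ and $e^{-cn}\le\tau\le cn/\log n$. Suppose that, for every centrally symmetric polytope $K$ with $B_{1/(2\sqrt n)}\subseteq K\subseteq B_{\sqrt n}$, a randomized algorithm makes at most $N$ LP calls and membership queries and, with probability at least $1/2$, outputs a vertex simplex $\Delta$ with $K\subseteq(n+2+\tau)*\Delta$. Then*
$$N\ge\frac{c\,n^3}{\tau\log^2(n^2/\tau)}.$$

The factor $n+3$ of [4] corresponds to $\tau=1$. Computation between the calls is unrestricted. A nearly cubic lower bound was recently proved for isotropic rounding [10], but it counts membership queries only, whereas each of our calls may solve a whole linear program.

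Hiding a long chain that has to be discovered link by link is a classical device (cf. [1, 12], and [13] for sums of functions). The work here consists in building such a chain from determinants in dimension $n$. For $\tau=1$ it has about $n^2/\log^2n$ links, each of which costs order $n$ calls.

Theorem 1.2 is proved in Section 2. Section 3 treats vertex exchanges. The hard polytopes are constructed in Section 4, and Theorem 1.4 is proved in Section 5. Section 6 draws a consequence for barycentric spanners.

## 2. Critical simplices

Let $\Delta=\operatorname{conv}(v_0,\dots,v_n)$ have the barycentric coordinates $\beta_i(x)=u_i\cdot x+\beta_i(0)$. From $\sum\beta_i(x)=1$ and $\sum\beta_i(x)v_i=x$ we get, for every $n\times n$ matrix $A$,
$$\sum u_i=0,\qquad\sum\beta_i(0)=1,\qquad\sum u_i\cdot Av_i=\operatorname{tr}A.\tag{2.1}$$

**Lemma 2.1.** *Let $K\subseteq b+\lambda\Delta$ with $\lambda>0$, and let $w_0,\dots,w_n\in K$. Then $\lambda\ge-\sum u_i\cdot w_i$. In particular, if $-Av_i\in K$ for all $i$, then $\lambda\ge\operatorname{tr}A$.*

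**Proof.** Add the inequalities $\lambda\beta_i((w_i-b)/\lambda)\ge0$ and use (2.1). □

**Definition.** A simplex $\Delta\subseteq K$ is *critical* if each $v_i$ maximizes $u_i\cdot x$ over $K$.

Suppose $K=-K$ and $\Delta\subseteq K\subseteq b+\lambda\Delta$. Lemma 2.1 gives
$$\lambda\ge\sum_i\max_{x\in K}u_i\cdot x\ge\sum_iu_i\cdot v_i=n.\tag{2.2}$$
Hence $\lambda\le n$ is possible only for a critical simplex. Our plan is to separate the critical simplices from each other and then to spoil them all by one deformation.

Call a homogeneous polynomial $f$ of even degree *admissible* if its Hessian is positive definite outside the origin. Then $K_f:=\{x\mid f(x)\le1\}$ is a smooth symmetric convex body.

**Lemma 2.2.** *Let $n\ge2$. Every convex body $K_0=-K_0$ is a limit of bodies $K_f$, with $f$ admissible, that have only finitely many critical simplices, no two of which share a vertex.*

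**Proof.** Approximate $K_0$ by a polytope $\{x\mid |a_j\cdot x|\le1\text{ for all }j\}\subseteq B_R$. The polynomials $\sum_j(a_j\cdot x)^{2q}+(\|x\|/R)^{2q}$ are admissible, and their bodies tend to this polytope as $q\to\infty$. So fix $q\ge2n+2$, and let $\mathcal F$ be the space of homogeneous polynomials of degree $2q$. Admissibility is an open condition. It therefore suffices to show that the admissible $f$ violating the assertion lie in a semialgebraic set of dimension less than $D:=\dim\mathcal F$.

We first note that the gradients of $f\in\mathcal F$ at $m\le2n+2$ pairwise linearly independent points $x_1,\dots,x_m$ can be prescribed freely. Given $i$, choose linear forms $L_1,\dots,L_m$ that do not vanish at $x_i$, with $L_j(x_j)=0$ for $j\ne i$. Put
$$G=L_i^{2q+1-2m}\prod_{j\ne i}L_j^2.$$
For any linear form $L$, the gradient of $GL\in\mathcal F$ vanishes at all $x_j$ with $j\neq i$. If it also vanishes at $x_i$, Euler's identity gives $L(x_i)=0$, and then the product rule gives $L=0$. Thus $L\mapsto\nabla(GL)(x_i)$ is bijective, as required.

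If $\Delta$ is critical for $K_f$, then $u_i\cdot v_i>0$ and
$$\nabla f(v_i)=\frac{2q\,u_i}{u_i\cdot v_i}\qquad(i=0,\dots,n).\tag{2.3}$$
Since $n\ge2$, no two of the $u_i$ are parallel. Hence no two vertices are opposite, and the vertices are pairwise linearly independent.

Such simplices depend on $n(n+1)$ parameters, and for each of them (2.3) imposes $n(n+1)$ independent linear conditions on $f$. The semialgebraic set of pairs $(\Delta,f)$ thus has dimension at most $D$. Its projection to $\mathcal F$ therefore has finite fibers outside a set of dimension less than $D$ (cf. [3]).

Now let $\Delta\ne\Delta'$ be critical simplices with the common vertex $v_0$. List the vertices of $\Delta$ together with those vertices of $\Delta'$ that are not of the form $\pm v_i$. This gives $m\le2n+2$ pairwise linearly independent points. There are finitely many ways to compose $\Delta'$ from the listed points and their negatives, and we fix one. Then (2.3) imposes $mn$ independent linear conditions on $f$. It remains to show that the $mn$ coordinates of the list satisfy a nontrivial algebraic equation, for then the pairs (list, $f$) form a set of dimension less than $D$.

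*Case 1: $\Delta'$ has a vertex $v'$ not of the form $\pm v_i$.* Let $v''\notin\{v_0,v'\}$ be a third vertex of $\Delta'$. The facets of $\Delta$ and $\Delta'$ opposite to $v_0$ are both orthogonal to $\nabla f(v_0)$. Hence $u_0\cdot(v'-v'')=0$, which confines $v'$ to a hyperplane determined by the other points.

*Case 2: $\Delta'$ has the vertices $\sigma_iv_i$, where $\sigma_i=\pm1$.* The signs are not all equal. As $n+1\ge3$, there are distinct $i,j,l$ with $\sigma_j=-\sigma_l$. The facet of $\Delta'$ opposite to $\sigma_iv_i$ is orthogonal to $u_i$, so
$$0=u_i\cdot(v_j+v_l)=-2\beta_i(0).$$
Thus the $n$ vertices of a facet of $\Delta$ are linearly dependent. □

**Proof of Theorem 1.2.** Take $f$ as in Lemma 2.2. The critical simplices of $K_f$ come in pairs $\Delta,-\Delta$. Select one from each pair, and let $W$ be the finite set of vertices of the selected simplices. Then $W\cap(-W)=\emptyset$.

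Choose a smooth function $\chi$ on $\mathbb R^n\setminus\{0\}$ that is constant on rays, equals $1$ near $W$, and equals $0$ near $-W$. Let
$$A_t:=\operatorname{diag}(e^t,e^{-t},1,\dots,1),\qquad f_t(x):=\chi(x)f(A_tx)+(1-\chi(x))f(x),$$
with $f_t(0):=0$. The function $f_t$ is positively homogeneous. As $t\to0$, it converges to $f$ on the unit sphere together with its first two derivatives. So for small $t>0$ it is convex, and the bodies $K_t:=\{x\mid f_t(x)\le1\}$ tend to $K_f$.

We claim that, for all sufficiently small $t>0$, the body $K_t$ requires a factor of at least
$$\operatorname{tr}A_t=\operatorname{tr}A_t^{-1}=n-2+2\cosh t>n.$$
Otherwise there is a sequence $t\to0$ with $\Delta_t\subseteq K_t\subseteq b_t+\lambda_t\Delta_t$ and $\lambda_t<\operatorname{tr}A_t$. The volumes of the $\Delta_t$ are bounded away from zero. Passing to a subsequence, we may assume that $b_t$, $\lambda_t$ and $\Delta_t$ converge. By (2.2), the limit simplex is critical for $K_f$. Hence, for small $t$, the vertices $v_i$ of $\Delta_t$ are all close to $W$ or all close to $-W$.

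In the first case,
$$f_t(-A_tv_i)=f(A_tv_i)=f_t(v_i)\le1.$$
In the second case,
$$f_t(-A_t^{-1}v_i)=f(v_i)=f_t(v_i)\le1.$$
In both cases Lemma 2.1 yields $\lambda_t\ge\operatorname{tr}A_t$, a contradiction. □

## 3. Vertex exchanges

Put $\eta:=\tau/(n+1)$. In barycentric coordinates,
$$K\subseteq(n+2+\tau)*\Delta\iff\beta_i(x)\ge-(1+\eta)\ \text{ for all }i\text{ and all }x\in K.\tag{3.1}$$
We include the short argument for the upper bound.

**Proof of Theorem 1.3.** Start with any vertex $x_0$. For $i=1,\dots,n$, choose $g_i\ne0$ orthogonal to $x_j-x_0$ for all $j<i$. Two LP calls give a vertex $x_i$ maximizing $|g_i\cdot(x-x_0)|$ over $K$.

The matrix $(g_i\cdot(x_j-x_0))$ is triangular, and $K$ lies in the parallelepiped defined by $|g_i\cdot(x-x_0)|\le|g_i\cdot(x_i-x_0)|$. Hence $\Delta=\operatorname{conv}(x_0,\dots,x_n)$ satisfies $\operatorname{vol}K\le2^nn!\operatorname{vol}\Delta$.

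Condition (3.1) can be checked with $n+1$ calls. If a vertex $x$ has $\beta_i(x)<-(1+\eta)$, exchange $x_i$ for $x$. This multiplies the volume by $|\beta_i(x)|>1+\eta$, so there are $O(\eta^{-1}n\log n)$ exchanges. □

For the lower bound it is more convenient to work with linear bases.

**Definition.** Let $S\subseteq\mathbb R^d$ be finite. A basis $V\subseteq S$ of $\mathbb R^d$, with dual functionals $\ell_v$ $(v\in V)$, is an *$\eta$-basis* of $S$ if $|\ell_v(x)|\le1+\eta$ for all $v\in V$ and $x\in S$.

Let $d=\lfloor n/2\rfloor$, and let $S$ span $\mathbb R^d$. Place a copy of $S\cup(-S)$ in each of two disjoint groups of $d$ coordinates of $\mathbb R^n$. If $n$ is odd, add the two unit vectors on the remaining axis. Let $K(S)$ be the convex hull of all these points.

**Lemma 3.1.** *If a vertex simplex of $K(S)$ satisfies (3.1), then its vertices in one of the two copies form, up to signs, an $\eta$-basis of $S$.*

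**Proof.** The $n+1$ vertices span $\mathbb R^n$. Hence one of the copies contains exactly $d$ of them, and these form a basis $V$ of its subspace. For $x$ in this subspace, projecting $x=\sum\beta_i(x)v_i$ onto the subspace shows that the coefficients of $x$ in $V$ are barycentric coordinates of $x$. Now apply (3.1) to $x$ and $-x$. □

## 4. Concatenated counters

We construct a set $S$ all of whose $\eta$-bases contain one particular point. Let
$$\varepsilon=10^{-3},\quad k=\lceil20\varepsilon^{-6}\ln(d/\eta)\rceil,\quad h=\varepsilon^{-10}k\eta,\quad T=\Big\lfloor\frac{\varepsilon^4}{2h}\Big\rfloor,\quad p=\Big\lfloor\frac d{10k}\Big\rfloor.$$
We assume
$$d\ge d_0\quad\text{and}\quad e^{-c_0d}\le\eta\le c_0/\ln d,\tag{4.1}$$
with absolute constants $c_0,d_0>0$ chosen so that $T\ge2$ and $p\ge1$. In particular, $h\le\varepsilon^4/4$ and $\eta\le\varepsilon^{10}h$.

The $d$ coordinates are of three kinds.

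- There are $p+1$ *counters* $m_0,\dots,m_p$.
- There are $p$ blocks $R_1,\dots,R_p$ of *switches*. Each block consists of four banks of $k$ switches, called the address, start, even and odd bank.
- The remaining coordinates form the set $J$ of *helpers*. Note that $|J|\ge d/2$.

For $1\le b\le p$, put
$$y_b:=e_{m_{b-1}}+e_{m_b}+\sum_{j\in J}e_j.$$

A *word* on a bank is a vector with entries $\pm1/k$ on that bank and $0$ elsewhere. For each block $b$ choose

- *addresses* $a_{b,0},\dots,a_{b,T}$, which are words on the address bank;
- *keys* $c_{b,1},\dots,c_{b,T}$, where $c_{b,1}$ is a word on the start bank and, for $t\ge2$, $c_{b,t}$ is a word on the bank given by the parity of $t$;
- helpers $j(b,1),\dots,j(b,T-1)\in J$, not necessarily distinct.

The set $S$ consists of the following points. Each point has a coordinate as its *type*.

*Type $r\in R_b$:* the two points $e_r\pm\varepsilon y_b$.

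*Type $m_b$, $b\ge1$:* the points
$$X_{b,0}=e_{m_b}+\varepsilon h\,a_{b,0},$$
$$X_{b,t}=(1-\varepsilon^4+th)e_{m_b}+\varepsilon^2c_{b,t}+\varepsilon h\,a_{b,t}\qquad(1\le t\le T),$$
except that $X_{b,T}$ receives the additional term $\varepsilon^8h\,c_{b+1,1}$ if $b<p$.

*Type $m_0$:* the single point $X_{0,T}=e_{m_0}+\varepsilon^8h\,c_{1,1}$.

*Type $j\in J$:* the point $e_j$, the *hints*
$$H_{b,t}=(1-\tfrac14\varepsilon^7h)e_j+\varepsilon^6h\,a_{b,t}+\varepsilon^8h\,c_{b,t+1}\qquad\text{with }j(b,t)=j,$$
and all *decoys*
$$(1-\varepsilon^3)e_j+\tfrac12\varepsilon^3(\pm e_{j_1}\pm e_{j_2}\pm e_{j_3})\qquad\text{with }j,j_1,j_2,j_3\in J\text{ distinct}.$$

The idea is as follows. A counter in state $t$ pulls the switches of its address bank to $a_{b,t}$. The vector $y_b$ passes this address on to all helpers, but only $j(b,t)$ has a profitable exchange. Its hint pulls another bank to the next key, and then the counter can advance. A counter in its final state starts the next counter. The decoys will prevent an algorithm from examining many helpers at once.

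**Proposition 4.1.** *Suppose that*
$$k\,|a_{b,t}\cdot a_{b,t'}|\le\varepsilon^3\qquad\text{for all }b\text{ and }t\ne t'.\tag{4.2}$$
*Then every $\eta$-basis of $S$ contains $X_{p,T}$.*

For the rest of this section assume (4.2), and let $V$ be an $\eta$-basis. Let $V'$ consist of the points of $V$ whose type is not a switch.

Every dual functional $\ell$ satisfies $|\ell(e_i)|\le1+\eta$ if $i$ is a helper or a switch. Using the points $X_{b,0}$ and $X_{0,T}$, and the difference of the two points of a switch, we also get
$$|\ell(e_i)|\le2\ \text{ for all }i,\qquad|\ell(y_b)|\le2/\varepsilon.\tag{4.3}$$
A point $v\in V'$ of type $i$ satisfies $\|v-e_i\|_1\le2\varepsilon^2$. Hence
$$|\ell(e_i)-\ell(v)|\le4\varepsilon^2.\tag{4.4}$$

Define $s\in\mathbb R^d$ by $s_r=\sigma$ if $r\in R_b$ and $e_r-\sigma\varepsilon y_b\in V$, choosing either sign if both points belong to $V$. All other entries of $s$ are zero.

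**Lemma 4.2.** *$V$ contains exactly one point of each type, no decoy, and at most $\varepsilon^{-3}$ hints of each block. Every hint $v=H_{b,t}\in V$ satisfies*
$$\ell_v(y_b)\,(a_{b,t}\cdot s)\ge\tfrac16\qquad\text{and}\qquad|a_{b,t}\cdot s|\ge\tfrac{\varepsilon}{12}.\tag{4.5}$$

**Proof.** By (4.4), only a switch type can occur twice. Suppose that $r\in R_b$ occurs twice, and let $\ell$ be dual to one of its points. Then
$$|\ell(y_b)|=1/(2\varepsilon).\tag{4.6}$$
If another switch, in $R_{b'}$ say, also occurred twice, we would have $\ell(y_{b'})=0$. This is impossible, because $|\ell(y_b-y_{b'})|\le8$ by (4.3). So at most one type occurs twice. Since $|V|=d$, at most one type is missing, and this happens only if a switch occurs twice.

Suppose that $v\in V$ is a decoy. At least two of its types $j_1,j_2,j_3$ occur in $V$. Then (4.4) gives the contradiction
$$1=\ell_v(v)\le(1-\varepsilon^3)(1+\eta)+\tfrac12\varepsilon^3(1+\eta+8\varepsilon^2)<1.$$

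If $v\in V'$ and the type $r\in R_b$ occurs in $V$, then $\ell_v(e_r)=\varepsilon s_r\ell_v(y_b)$. Thus every word $a$ on a bank of $R_b$ satisfies
$$\ell_v(a)=\varepsilon\,\ell_v(y_b)\,(a\cdot s),\tag{4.7}$$
up to an error of at most $2/k$. The error vanishes if no switch is missing.

For a hint $v=H_{b,t}\in V$ we have
$$1\le(1-\tfrac14\varepsilon^7h)(1+\eta)+\varepsilon^6h\,\ell_v(a_{b,t})+2\varepsilon^8h.$$
Hence $\ell_v(a_{b,t})\ge\varepsilon/5$. Together with (4.7) and (4.3), this proves (4.5).

Suppose that $V$ contains $q$ hints of block $b$. Add their addresses with suitable signs and take the inner product with $s$. By (4.5), (4.2) and the Cauchy–Schwarz inequality,
$$q\varepsilon/12\le\sqrt{q+q^2\varepsilon^3}.$$
This implies $q\le\varepsilon^{-3}$. Apart from these hints, only the points of types $m_{b-1}$ and $m_b$ in $V'$ can have nonzero entries on $R_b$. Writing $v(r)$ for the entry of $v$ at $r$, we conclude that
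$$\sum_{v\in V'}\sum_{r\in R_b}|v(r)|\le2\varepsilon^2.\tag{4.8}$$

It remains to exclude a missing type. Consider a vector $x$ that vanishes on all switches and satisfies $|\ell_v(x)|\le\Lambda$ for all $v\in V$. We read the identity $x=\sum\ell_v(x)v$ coordinate by coordinate. If $v_r$ is the only point in $V$ of the switch type $r$, then
$$\ell_{v_r}(x)=-\sum_{v\in V'}\ell_v(x)\,v(r).\tag{4.9}$$
Let $\mu_by_b$ be the total multiple of $y_b$ contributed by the switch points of block $b$, and put $\mu_0=\mu_{p+1}=0$. By (4.8) and (4.9),
$$|\mu_b|\le2\varepsilon^3\Lambda,\tag{4.10}$$
with an additional $2\varepsilon\Lambda$ on the right if a switch of $R_b$ occurs twice.

Now suppose that type $i$ is missing, and expand $e_i$ in the basis $V$. By (4.3), the coefficients are at most $2$ in absolute value.

*Case 1: $i$ is a switch.* Coordinate $i$ and (4.8) give $1\le4\varepsilon^2$, which is false.

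*Case 2: $i=m_b$.* Coordinate $i$ gives $1=\mu_b+\mu_{b+1}\le8\varepsilon^3+4\varepsilon$, which is false.

*Case 3: $i$ is a helper.* Let $R_{b'}$ contain the switch that occurs twice. A hint $v=H_{b,t}\in V$ would satisfy $\ell_v(y_{b'})=0$. As all counter types occur, (4.4) would then give $|\ell_v(y_b)|\le16\varepsilon^2$, contrary to (4.5). So $V$ contains $e_j$ for every helper $j\ne i$. A functional $\ell$ dual to a switch point therefore satisfies $|\ell(y_{b'})|\le6$ by (4.3). This contradicts (4.6). □

From now on, $v_i$ denotes the point of type $i$ in $V$, and $\ell_i$ its dual functional. Write $v_{m_b}=X_{b,t_b}$. Equation (4.7) is now exact. We say that $s$ *matches* a word $a$ if $a\cdot s=1$.

**Lemma 4.3.** *Let $1\le b\le p$.*

*(i) For $m\in\{m_{b-1},m_b\}$ we have $\ell_m(y_b)\ge\frac12$.*

*(ii) For $r\in R_b$ let $F_r:=\sum_{v\in V'}\ell_v(y_b)\,v(r)$. If $|F_r|\ge\varepsilon^9h/k$, then $s_r$ is the sign of $F_r$.*

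*(iii) $s$ matches $a_{b,t_b}$.*

*(iv) If $t_b<T$, then $s$ does not match $c_{b,t_b+1}$.*

**Proof.** ad (i): Apply (4.10) to $x=y_b$ with $\Lambda=2/\varepsilon$. Coordinate $m$ of the expansion gives $\ell_m(y_b)\,v_m(m)\ge1-8\varepsilon^2$, and $0<v_m(m)\le1$.

ad (ii): The other point of type $r$ is $v_r+2\varepsilon s_ry_b$. By (4.9), $\ell_r$ takes the value $1-2\varepsilon s_rF_r$ there. Hence
$$s_rF_r\ge-\frac{\eta}{2\varepsilon}=-\frac{\varepsilon^9h}{2k}.$$

ad (iii): Let $r$ belong to the address bank. By (i), the point $X_{b,t_b}$ contributes to $F_r$ a term of absolute value at least $\varepsilon h/(2k)$, with the sign of $a_{b,t_b}(r)$. The hints contribute at most
$$\varepsilon^{-3}\cdot\frac2\varepsilon\cdot\frac{\varepsilon^6h}{k}=\frac{2\varepsilon^2h}{k}$$
in absolute value. So (ii) applies.

ad (iv): Let $\ell=\ell_{m_b}$ and $t=t_b$, and suppose that $s$ matches $c_{b,t+1}$. We use (4.3), (4.4), (4.7) and (i). For $t\ge1$,
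$$\ell(X_{b,t+1})-1\ge h(1-4\varepsilon^2)+\varepsilon^3\ell(y_b)(1-c_{b,t}\cdot s)-5\varepsilon h\ge h/2.$$
For $t=0$,
$$\ell(X_{b,1})-1\ge-2\varepsilon^4+\tfrac12\varepsilon^3-5\varepsilon h\ge\varepsilon^3/4.$$
Both bounds exceed $\eta$, a contradiction. □

**Proof of Proposition 4.1.** We first show that $V$ contains no hint. By (4.5), (4.2) and Lemma 4.3(iii), the only possible hint of block $b$ is $v=H_{b,t_b}$, and it would satisfy $\ell_v(y_b)\ge\frac16$. No other point of $V'$ would have a nonzero entry on the bank of $c_{b,t_b+1}$. By Lemma 4.3(ii), $s$ would match this key, contrary to (iv). Thus $v_j=e_j$ for all $j\in J$.

Now suppose that $t_b<T$ for some $b\ge1$, and take the least such $b$.

If $t_b=0$, then $X_{b-1,T}$ is the only point of $V'$ with nonzero entries on the start bank of $R_b$. By Lemma 4.3(i) and (ii), $s$ matches $c_{b,1}$. This contradicts (iv).

If $t_b\ge1$, let $j=j(b,t_b)$. Since all helper points of $V$ are unit vectors, (4.4) gives $\ell_j(y_b)\ge1-8\varepsilon^2$. Hence, by (4.7) and Lemma 4.3(iii),
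$$\ell_j(H_{b,t_b})\ge1-\tfrac14\varepsilon^7h+\varepsilon^7h(1-8\varepsilon^2)-2\varepsilon^8h>1+\eta.$$
This is again a contradiction. So $t_b=T$ for all $b$. □

## 5. The number of oracle calls

Now choose all words and all helpers $j(b,t)$ independently and uniformly at random. For a fixed vector $u$ with entries in $[-1,1]$ on the bank of a random word $a$, Hoeffding's inequality gives
$$\operatorname{Prob}(|u\cdot a|\ge\varepsilon^3)\le2e^{-\varepsilon^6k/2}\le\xi:=2(\eta/d)^{10}.\tag{5.1}$$
There are at most $d/\eta$ words. In particular, (4.2) fails with probability at most $(d/\eta)^2\xi<0.01$.

Order the pairs $(b,t)$ with $1\le b\le p$ and $1\le t\le T$ lexicographically. Let $\sigma_1<\dots<\sigma_M$ be the pairs with $t<T$, so that $M=p(T-1)$. For $0\le i<M$, obtain $S_i$ from $S$ by deleting

- the hints $H_\sigma$ with $\sigma\ge\sigma_{i+1}$, and
- the points $X_\sigma$ with $\sigma>\sigma_{i+1}$.

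The points $X_{b,0}$ and $X_{0,T}$ are never deleted. Put $S_M:=S$. The essential property of $S_i$ is that it depends neither on $j(\sigma_{i+1}),\dots,j(\sigma_M)$ nor on the words $a_\sigma,c_\sigma$ with $\sigma>\sigma_{i+1}$.

**Definition.** A *test* submits a nonzero $u\in\mathbb R^d$, scaled so that $\max_{x\in S_0}|u\cdot x|=1$. It receives all $x\in S$ with $|u\cdot x|\ge1$. We write
$$J(u):=\{j\in J\mid |u_j|\ge1-\varepsilon^4\}.$$

**Lemma 5.1.** *Every test $u$ has the following properties.*

*(i) $|J(u)|\le3$.*

*(ii) If it receives $X_{b,t}$ with $b,t\ge1$, then $|u\cdot c_{b,t}|\ge\varepsilon^3$.*

*(iii) If it receives $H_{b,t}$, then $|u\cdot a_{b,t}|\ge\varepsilon^3$ and $j(b,t)\in J(u)$.*

**Proof.** The scaling gives $|u_i|\le1$ on helpers and switches, and $|u_{m_b}|\le1+\varepsilon h$. Four members of $J(u)$ would give a decoy the value at least $(1-\varepsilon^4)(1+\varepsilon^3/2)>1$. As the decoys belong to $S_0$, this proves (i). Assertions (ii) and (iii) follow from
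$$|u\cdot X_{b,t}|\le1-\tfrac12\varepsilon^4+3\varepsilon h+\varepsilon^2|u\cdot c_{b,t}|,$$
$$|u\cdot H_{b,t}|\le(1-\tfrac14\varepsilon^7h)|u_{j(b,t)}|+\varepsilon^6h|u\cdot a_{b,t}|+\varepsilon^8h.\qquad\square$$

**Proposition 5.2.** *Suppose that a randomized algorithm is given $S_0$, makes at most $M|J|/48$ tests, and outputs at most $4d+4$ points. Then $X_{p,T}$ is among them with probability at most $0.3$.*

**Proof.** We compare the true run with a simulated run on the same coins. The simulation keeps a *level* $i$, initially $0$. On a test $u$, it raises the level by one if $i<M$ and $j(\sigma_{i+1})\in J(u)$. It then answers with the set $S_i$ of the current level in place of $S$. We impose the same limits on tests and output in the simulated run.

Call a test submitted at level $i<M$ *lucky* if $|u\cdot a_\sigma|\ge\varepsilon^3$ or $|u\cdot c_\sigma|\ge\varepsilon^3$ for some $\sigma>\sigma_{i+1}$. By Lemma 5.1, the two runs coincide unless the simulated run contains a lucky test. When a test is submitted at level $i$, the simulation has not yet used the words in question, so they are still uniformly distributed. There are at most $(d/\eta)^2$ tests. By (5.1), a lucky one occurs with probability at most $(d/\eta)^3\xi<0.01$.

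When the simulation enters level $i<M$, it has not used $j(\sigma_{i+1})$ either. Fix the coins and all other random choices. The tests submitted while the level remains $i$ then follow a fixed sequence. By Lemma 5.1(i), the level is left within $|J|/24$ tests with probability at most $1/8$.

By Markov's inequality, the probability that at least $M/2$ levels are left so quickly is at most $1/4$. Otherwise $M|J|/48$ tests do not suffice to reach level $M$.

Finally, a simulated run that ends below level $M$ has not used $c_{p,T}$. Its output contains $X_{p,T}$ with probability at most $(4d+4)2^{-k}<0.01$. Adding the three bounds proves the claim. □

**Proof of Theorem 1.4.** Let $d=\lfloor n/2\rfloor$ and $\eta=\tau/(n+1)$. For suitable $c$ and $n_0$, condition (4.1) holds. We run the algorithm on $K=K(S)$ for the random set $S$. This polytope lies in $[-1,1]^n$ and contains all points $\pm e_i/2$. Hence $B_{1/(2\sqrt n)}\subseteq K\subseteq B_{\sqrt n}$.

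We answer the calls by means of tests. For an LP call, test the nonzero restrictions of the objective to the two copies of $\mathbb R^d$. This reveals all optimal points among those defining $K(S)$. Return the lexicographically largest one, which is a vertex.

For a membership query $x$, let $K'\subseteq K$ be the polytope formed like $K(S)$ from $S_0$ and the points received so far. If $x\in K'$, answer yes. Otherwise take a linear function that is larger at $x$ than anywhere on $K'$, and treat it as an LP call. If no new point is received, the function has the same maximum on $K$ as on $K'$, so $x\notin K$. If a new point is received, repeat. During the whole run there are at most $|S\setminus S_0|\le3M$ repetitions.

Thus $N$ calls require at most $2N+6M$ tests. Suppose that $N\le M|J|/200$. Since $|J|\ge600$, the number of tests is at most $M|J|/48$.

With probability at least $0.49$, the algorithm succeeds and (4.2) holds. In this event, by Lemma 3.1 and Proposition 4.1, one of the $n+1\le2d+2$ output vertices is a copy of $\pm X_{p,T}$. Listing the corresponding points of $\mathbb R^d$ with both signs contradicts Proposition 5.2. Hence
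$$N>\frac{M|J|}{200}=\Omega\Big(\frac dk\cdot\frac1{k\eta}\cdot d\Big)=\Omega\Big(\frac{n^3}{\tau\log^2(n^2/\tau)}\Big).\qquad\square$$

**Remarks.** (i) For vertex simplices blown up from their center, factors below $n+2$ cannot be guaranteed at any cost. If $K$ is the cross-polytope and $n\ge2$, some coordinate axis carries exactly one vertex $v_i$ of the simplex, and then $\beta_i(-v_i)=-1$.

(ii) Theorem 1.4 concerns vertex simplices whose blow up from the center contains all of $K$. We prove no such bound when the simplex may use other points of $K$, when the blow up may be translated, or when part of the volume may remain uncovered, as in the randomized algorithm of [4].

(iii) Theorem 1.2 places no restriction on the simplex, but its proof gives no estimate for $\delta$. We do not know whether the excess of the optimal factor over $n$ stays bounded away from zero as $n\to\infty$.

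## 6. Applications

The $\eta$-bases of Section 3 were studied by Knuth [7]. In online optimization they are known as $(1+\eta)$-approximate barycentric spanners. Awerbuch and Kleinberg [2, Proposition 2.5] compute a $C$-approximate spanner of a compact spanning set in $\mathbb R^d$ with $O(d^2\log_Cd)$ calls to a linear optimization oracle. For $C=1+\eta\le2$, this is $O(d^2\eta^{-1}\log d)$. In the range (4.1), their bound is optimal in $d$ and $\eta$ simultaneously, up to a factor $O(\log^3(d/\eta))$.

**Corollary 6.1.** *Assume (4.1). Consider a randomized algorithm that accesses a finite spanning set in $\mathbb R^d$ by linear optimization and, with probability at least $1/2$, finds an $\eta$-basis contained in that set. Then it needs*
$$\Omega\Big(\frac{d^2}{\eta\log^2(d/\eta)}\Big)$$
*calls in the worst case.*

**Proof.** Run the algorithm on $S\cup(-S)$. Each call is answered by one test. If (4.2) holds, a correct output contains $\pm X_{p,T}$ by Proposition 4.1. Proposition 5.2 now shows that more than $M|J|/48$ calls are needed. □
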